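\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\symdiff}{\,\triangle\,}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Robust Spectral Properties Need Not Be Testable:
Edit Certificates and Spectral Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A property of bounded-degree graphs is $\delta$-robustly spectral if
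it consists of the graphs whose Laplacian spectrum lies within
Wasserstein distance $\delta$ of a prescribed set of spectra.
Cohen-Steiner, Kong, Sohler and Valiant showed that such properties
are testable with a constant number of queries on graphs whose girth
tends to infinity. We prove that this fails for general graphs. For
every degree bound $d\ge3$ and every sufficiently small $\delta>0$,
there is an untestable property that prescribes a single spectrum for
each graph size. The result holds for both the normalized and the
combinatorial Laplacian, and the condition on $d$ is sharp. We first
show that a robust spectral property is testable exactly when it has
no trap, a sequence of graphs whose spectra approach the property
while the number of edits needed to reach it stays linear. We then
construct traps near regular graphs for which every small linear edit,
other than a relabeling, is visible in the spectrum.
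\end{abstract}

\section{Introduction}
\label{sec:intro}

The Laplacian spectrum of a large graph can be estimated in
Wasserstein distance from a number of queries that does not depend on
the size of the graph \cite{CKSV}. Cohen-Steiner, Kong, Sohler and
Valiant, who proved this, also applied it to property testing in the
bounded-degree model \cite{GR02}. They called a property
$\delta$-robustly spectral if it contains exactly the graphs whose
spectrum is within $\delta$ of a given core, and they showed that
every such property is testable on inputs of girth $\omega(1)$. They
presented this as a first step towards a large class of testable
properties that are not hyperfinite. To our knowledge, it has remained
open whether the girth hypothesis can be dropped.

The difficulty is that two distances are involved. A spectral tester
measures how far the eigenvalues are from the core, but it is judged
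by how many edges must change. Shen \cite{Shen} bounds the first
quantity by the second, and shows that its excess over the value
forced by the trace certifies that edges were both added and deleted.
That certificate is sound but misses many edits. We give
a sequence of analogous certificates that, near suitable graphs, misses no
edit of linear size.

Our main result is that the girth hypothesis cannot be dropped. For
every $d\ge3$ and every small $\delta>0$ there are graphs $H_n$ such
that being within spectral distance $\delta$ of $H_n$ is not testable
among graphs of maximum degree $d$. We also identify the only possible
obstruction. A robust spectral property is untestable if and only if
there are graphs whose distance to the core tends to $\delta$ but
cannot be brought down to $\delta$ by $\eps n$ edits, for some fixed
$\eps>0$.

To build such graphs we encode finite actions of a group with
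Kazhdan's property (T) as $d$-regular graphs. Each certificate
compares a spectral quantity with a bound obtained by counting, and
its vanishing forces one layer of the encoding. A graph with nearly
the right spectrum therefore encodes an approximate action. Property
(T) then shows that a nearby approximate action is essentially the
original one. The encoded graph is thus surrounded by a spectral
barrier, inside which the distance to a suitable target has a positive
minimum.

Prior work has determined the cost of estimating the spectrum
\cite{CKSV,JMSS,LLY}. On the testing side, all hyperfinite properties
are testable \cite{NS}, and every infinite testable property contains
an infinite hyperfinite subproperty \cite{FPS}. Adler, K\"ohler and
Peng \cite{AKP} obtained an untestable first-order property by making
all its members expanders. That route is closed here, because a robust
spectral property always contains large graphs with bounded
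components. Our tools have several precedents. Scattering trace
formulas and the use of independent edge lengths come from quantum
graphs \cite{KS,GS}, and clique insertion is used spectrally in
\cite{KoSa}. The rigidity argument follows the ideas of Becker and
Lubotzky \cite{BL} and Kun and Thom \cite{KT}. What is new is the
certification of the encoding from the limiting spectral measure
alone, and its consequence for testing.

\section{Spectral Traps and Testability}
\label{sec:theory}

\subsection{Notation}

Fix $d\ge3$ and let $\cG_n$ be the set of simple graphs on $n$
vertices with maximum degree at most $d$. Fix either the normalized
Laplacian $I-D^{-1/2}AD^{-1/2}$, in which an isolated vertex
contributes the eigenvalue $0$, or the combinatorial Laplacian $D-A$.
Write $\mu_G$ for its empirical spectral measure, and put
\begin{align*}
\EMD(G,G')&=W_1(\mu_G,\mu_{G'}),\\
\dist(G,G')&=\tfrac1n\min|E\symdiff E'|,
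\end{align*}
where the minimum is over relabelings of $G'$. For the combinatorial
Laplacian, the sandwich of \cite{Shen} places $\EMD$ between
$\frac2n\bigl||E|-|E'|\bigr|$ and $\frac2n|E\symdiff E'|$. The upper
bound comes from Mirsky's inequality \cite{Mirsky}, by which the
$\ell_1$ distance between sorted spectra is at most the trace norm of
the perturbation. One edit perturbs the normalized Laplacian by a
matrix of rank at most $4$ and norm at most $2$. Hence for both
Laplacians (compare \cite[Lemma~10]{CKSV})
\begin{equation}
\EMD(G,G')\le8\dist(G,G').
\label{eq:sandwich}
\end{equation}

A \emph{core} is a sequence of nonempty sets
$\cC_n\subseteq\{\mu_G:G\in\cG_n\}$. For $\delta>0$ it defines the
\emph{$\delta$-robustly spectral} property
\begin{equation*}
\Pi_n=\{G\in\cG_n: W_1(\mu_G,\cC_n)\le\delta\}.
\end{equation*}
The property is \emph{testable} if for every $\eps>0$ there is a bound
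$q$ such that, for every $n$, some algorithm making $q$ adjacency-list
queries accepts each $G\in\Pi_n$ and rejects each $G$ with
$\dist(G,\Pi_n)>\eps$, in both cases with probability at least $2/3$.

The \emph{law} of a finite graph is the distribution of the component
of a uniformly random root. Laws of connected rooted graphs of maximum
degree at most $d$ form a compact space under the \emph{local metric}
$\sum_{r\ge1}2^{-r}\mathrm{TV}_r$, where $\mathrm{TV}_r$ is the total
variation distance between the balls of radius $r$. The expected
spectral measure at the root extends $\mu_G$ to this space. It is
continuous in $W_1$, because its support is bounded and each moment
depends on a bounded ball. A \emph{local limit} is a limit of laws of
finite graphs, possibly of a constant sequence.

\subsection{The main results}

\begin{theorem}[An untestable spectral ball]
\label{thm:main}
For every $d\ge3$ there is $\delta_0>0$ such that, for every
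$\delta\in(0,\delta_0)$, there are graphs $H_n\in\cG_n$ for which
\begin{equation*}
\Pi_n=\{G\in\cG_n:\EMD(G,H_n)\le\delta\}
\end{equation*}
is not testable.
\end{theorem}

Graphs of maximum degree two are hyperfinite, so all their properties
are testable \cite{NS} and the condition on $d$ is sharp. We deduce
Theorem~\ref{thm:main} from a local converse to \eqref{eq:sandwich},
which is proved in Sections~\ref{sec:setup} and~\ref{sec:results}.

\begin{theorem}[Spectral isolation]
\label{thm:iso}
For every $d\ge3$ there are $\eps_0>0$, two local limits with spectral
measures $\mu_0\ne\mu_1$, and connected $d$-regular graphs
$G_n\in\cG_n$, defined for infinitely many $n$, with
$\mu_{G_n}\to\mu_0$ and the following property. Put
$\mu_t=(1-t)\mu_0+t\mu_1$ and $\Sigma=\{\mu_t:0\le t\le1\}$. If along
a subsequence the graphs $G'_n\in\cG_n$ satisfy
\begin{equation*}
\dist(G'_n,G_n)\le\eps_0,\qquad W_1(\mu_{G'_n},\Sigma)\to0,
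\end{equation*}
then $\dist(G'_n,G_n)\to0$ along that subsequence.
\end{theorem}

\begin{remark}[Completeness of the trace excess]
For the combinatorial Laplacian and a $d$-regular $G'_n$, the lower
end of the sandwich is zero, so the trace excess of \cite{Shen} equals
$\EMD(G_n,G'_n)$. Theorem~\ref{thm:iso} says that near $G_n$ this
certificate is complete, up to relabeling and $o(n)$ edits.
\end{remark}

\subsection{The testing criterion}

The first lemma is a version of an observation of Alon; see
\cite[Ch.~19]{Lovasz}.

\begin{lemma}[Resampling]
\label{lem:resample}
There are positive numbers $\eta_n\to0$ such that every convex
combination of two local limits is within $\eta_n$ of some graph in
$\cG_n$, both in the local metric and in the $W_1$ distance between
spectral measures.
\end{lemma}

\begin{proof}
Given $\eta>0$, compactness provides a finite list of finite graphs
that is $\eta$-dense among local limits. Disjoint copies of two graphs
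on the list, padded with boundedly many isolated vertices, realize any
convex combination to within $\eta+O_\eta(1/n)$ in the local metric.
The spectral measure is uniformly continuous in that metric.
\end{proof}

\begin{definition}[Traps]
A \emph{trap} for a $\delta$-robustly spectral property is a sequence
$X_n\in\cG_n$, defined for infinitely many $n$, such that
$W_1(\mu_{X_n},\cC_n)\to\delta$ and $\inf_n\dist(X_n,\Pi_n)>0$.
\end{definition}

\begin{proposition}[Testing criterion]
\label{prop:criterion}
A $\delta$-robustly spectral property is testable if and only if it
has no trap.
\end{proposition}

\begin{proof}
Suppose there is no trap. For each $\eps$ there is then $\theta>0$
such that, for large $n$, $\dist(G,\Pi_n)>\eps$ implies
$W_1(\mu_G,\cC_n)\ge\delta+\theta$. As in \cite{CKSV}, estimate
$\mu_G$ to within $\theta/3$ and accept if the estimate is within
$\delta+\theta/2$ of the core. By uniform continuity, a bounded number
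of sampled balls of bounded radius suffices. For small $n$, read the
whole graph.

Conversely, let $X_n$ be a trap. Choose $H_n$ with $\mu_{H_n}$ a
nearest point of the core, so that $\EMD(X_n,H_n)=\delta+\theta_n$
with $0<\theta_n\to0$. Put $t_n=(\theta_n+\eta_n)/\delta$. Apply
Lemma~\ref{lem:resample} to the laws of $X_n$ and $H_n$, with weights
$1-t_n$ and $t_n$, to obtain $X'_n\in\cG_n$. Then
\begin{equation*}
\EMD(X'_n,H_n)\le(1-t_n)(\delta+\theta_n)+\eta_n\le\delta,
\end{equation*}
so $X'_n\in\Pi_n$. The local distance between $X_n$ and $X'_n$ tends
to zero. After a random relabeling, the transcript of a $q$-query
algorithm can be simulated, up to error $o(1)$, from $q$ independent
random balls of radius $q$ \cite{GR11}. For fixed $q$ the acceptance
probabilities on the two graphs therefore differ by $o(1)$. A tester
with $\eps<\inf_n\dist(X_n,\Pi_n)$ would have to separate them by
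$1/3$.
\end{proof}

\subsection{Existence of traps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B_n=\{G'\in\cG_n:\dist(G',G_n)\le\eps_0\}$. There is $\delta_0>0$
such that, for all large $n$ and all $G'\in B_n$,
\begin{enumerate}
\item[(i)] $W_1(\mu_{G'},\Sigma)\ge\delta_0$ if
$\dist(G',G_n)\ge\eps_0/2$;
\item[(ii)] $W_1(\mu_{G'},\mu_1)\ge\delta_0$.
\end{enumerate}
Part (i) is immediate from Theorem~\ref{thm:iso}. If (ii) failed for
every $\delta_0$, some subsequence $G'_n\in B_n$ would have
$\mu_{G'_n}\to\mu_1$. Theorem~\ref{thm:iso} and \eqref{eq:sandwich}
would then give $\mu_{G'_n}\to\mu_0$, contradicting $\mu_0\ne\mu_1$.

Fix $\delta\in(0,\delta_0)$ and define
\begin{equation*}
m_n(t)=\min_{G'\in B_n}W_1(\mu_{G'},\mu_t).
\end{equation*}
This function is continuous, $m_n(0)\to0$, and $m_n(1)\ge\delta_0$ by
(ii). For large $n$ choose $t_n$ with $m_n(t_n)=\delta+2\eta_n$, and
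let $X_n$ attain the minimum. Lemma~\ref{lem:resample} gives
$H_n\in\cG_n$ with $W_1(\mu_{H_n},\mu_{t_n})\le\eta_n$. For all other
$n$ choose $H_n$ arbitrarily.

Every $G'\in B_n$ has $\EMD(G',H_n)\ge\delta+\eta_n$, so $B_n$ is
disjoint from $\Pi_n$. Also $\EMD(X_n,H_n)\le\delta+3\eta_n$. Since
$\delta+2\eta_n<\delta_0$ for large $n$, part (i) gives
$\dist(X_n,G_n)<\eps_0/2$, and hence $\dist(X_n,\Pi_n)>\eps_0/2$. Thus
$X_n$ is a trap, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\section{Construction}
\label{sec:setup}

\subsection{The group}

Let $\Gamma=\SL_3(\mathbb Z)\times\langle\zeta\rangle$, where $\zeta$
has order two. Fix a finite presentation of $\Gamma$ with nonempty
relators and a generating set $S\ni\zeta$, and let $F$ be the free
group on $S$. The group $\Gamma$ has property (T) \cite{BHV}. That is,
there is $\kappa>0$ such that every vector $\xi$ of every unitary
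representation satisfies
\begin{equation}
\|\xi-P\xi\|\le\kappa^{-1}\max_{s\in S}\|s\xi-\xi\|,
\label{eq:T}
\end{equation}
where $P$ projects onto the invariant vectors. The vector $P\xi$ is
the point of least norm in the closed convex hull of the orbit of
$\xi$.

\subsection{The base graph}

Put $k=3$ if $d=3$ and $k=4$ otherwise. Choose $m\ge4$ at least as
large as the length of every relator. For each $s\in S$ take $m$
oriented edges labeled $s$, with all $\nu=2m|S|$ endpoints distinct.
Add an unlabeled complete graph on these endpoints, which gives a
$\nu$-regular multigraph. Replace each vertex by the cycle $C_\nu$ if
$k=3$, or by the prism over $C_{\nu/2}$ if $k=4$, attaching one old
edge to each new vertex. The result is a simple, triangle-free,
$k$-regular graph $Y$. Its unlabeled edges form a connected spanning
subgraph $Y_0$, each edge of which lies on a cycle of $Y_0$.

A directed cycle of $Y$ reads a word in $F$. Any sequence of distinct
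labeled edges, with any directions, is the sequence met by some cycle:
join consecutive edges through the complete graph and cross each
replaced vertex along a path. So $\zeta$ and each relator are read by
cycles, and any two edges labeled $s$ lie on a cycle reading
$ss^{-1}$. In particular, every edge of $Y$ lies on a cycle whose word
is trivial in $\Gamma$.

Number the edges of $Y$ as $1,\dots,h$, call these numbers
\emph{colors}, and put
\begin{equation*}
\ell_i=(3h+1)\bigl((h+1)^h+(h+1)^{i-1}\bigr).
\end{equation*}
Since $h\ge4$,
\begin{equation}
4\ell_h+3<6\ell_1 .
\label{eq:window}
\end{equation}
For a multiset $\alpha$ of colors let
$\ell(\alpha)=\sum_{i\in\alpha}\ell_i$. Expansion in base $h+1$ shows
that multisets of size at most $h$ have distinct totals, all smaller
than the total of any larger multiset.

\subsection{Encoding an action}

A \emph{bead} is a pair of vertices joined by $d-1$ parallel edges. A
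\emph{junction} is a single vertex if $d=3$, and a pair of vertices
joined by $d-2$ parallel edges if $d\ge4$. Each vertex has as many
\emph{ports} as it needs to reach degree $d$, so a bead has two ports
and a junction has $k$. A \emph{chain} of length $\ell\ge0$ connects
two junction ports through $\ell$ beads in series, using single edges.

Let $\sigma$ be a right action of $F$ on a set $\Omega$. Form the
cover of $Y$ on $\Omega\times V(Y)$ in which an unlabeled edge $yy'$
joins $(x,y)$ to $(x,y')$, and an edge from $y$ to $y'$ labeled $s$
joins $(x,y)$ to $(xs,y')$. Replace each vertex by a junction and each
edge of color $i$ by a chain of length $\ell_i$. When $d\ge4$, the
four chains at $(x,y)$ are divided between the two junction vertices
by a fixed rule depending only on $y$. This gives a $d$-regular
multigraph. Finally, replace each vertex by a clique $K_d$, attaching
one edge to each clique vertex. We call this step \emph{clique
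insertion}, and the resulting simple $d$-regular graph $G(\sigma)$.

The \emph{cell} of $x$ consists of the junctions at the vertices
$(x,y)$, the unlabeled chains between them, and the labeled chains
starting from them. The cells partition $G(\sigma)$ into sets of a
fixed size $N$. For two actions on a finite set, let
$\dist(\sigma,\sigma')$ be the largest fraction of points on which a
generator acts differently, minimized over relabelings of $\sigma'$.

\begin{lemma}[Local decoding]
\label{lem:decode}
In $G(\sigma)$, a ball of bounded radius around a vertex determines
its cell $x$ and the cells $xs$ for $s\in S$. There is a constant $C$
such that, for actions on the same finite set,
\begin{equation*}
\tfrac1C\dist(\sigma,\sigma')\le\dist(G(\sigma),G(\sigma'))
\le C\dist(\sigma,\sigma').
\end{equation*}
\end{lemma}

\begin{proof}
The clique edges are exactly the edges that lie in triangles. After
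the cliques are contracted, multiplicities identify beads and
junctions, lengths identify colors, and the colors at a junction
identify its vertex of $Y$. This proves the first claim. Changing one
value $xs$ moves $m$ edges, which gives the upper bound. If the two
graphs differ by $e$ edits, all but $O(e)$ cells have their bounded
neighborhoods unchanged. By the first claim, these are cells of both
graphs and have the same successors in both. This gives the lower
bound.
\end{proof}

\subsection{The reference graphs}

For each prime $p$, let $\Gamma$ act by right multiplication on its
quotient $\SL_3(\mathbb F_p)\times\langle\zeta\rangle$. Denote this
transitive action by $\sigma_n$, where $n=2N|\SL_3(\mathbb F_p)|$, and
put $G_n=G(\sigma_n)$. These graphs converge locally to the encoding
$G^*_0$ of the action of $\Gamma$ on itself. The quotients
$\SL_3(\mathbb F_p)$ similarly give a local limit $G^*_1$, the
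encoding of the action on $\Gamma/\langle\zeta\rangle$. Both limits
are connected and infinite. Let $\mu_0,\mu_1$ be their spectral
measures, and let $G_t^*$ be their mixture with spectral measure
$\mu_t$.

\section{Certificates and Rigidity}
\label{sec:results}

Until Section~\ref{sec:rigid}, $G$ is an arbitrary local limit with
spectral measure $\mu_t$. A star marks the value of a quantity for
$G^*_t$, and statements about $G$ hold almost surely.

We count families of objects that are defined canonically from $G$ and
supported on finite vertex sets. The \emph{density} of a family is the
expected weight at the root when every object spreads unit weight over
its support. For a canonical matrix of bounded range indexed by such a
family, $\Tr$ denotes the density weighted by the diagonal entries.
Local limits satisfy the mass transport principle, which gives
$\Tr XZ=\Tr ZX$ and shows that a family of density zero is almost
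surely empty \cite{AL}.

\subsection{Degrees and cliques}

We use two classical theorems. A \emph{generalized line graph} is
obtained from the line graph of a graph $R$ by adding, for each vertex
$i$ of $R$, a possibly empty cocktail party graph (a complete graph
minus a perfect matching) joined to all edges at $i$. Every connected
finite graph with more than $36$ vertices and least adjacency
eigenvalue at least $-2$ has this form \cite{CGSS}. Second, an
isomorphism between the line graphs of connected graphs with more than
four vertices is induced by a unique isomorphism of those graphs
\cite{Whitney}.

\begin{lemma}[Clique certificate]
\label{lem:clique}
The graph $G$ arises by clique insertion from an infinite loopless
$d$-regular multigraph $M$, and all traces $\Tr A_M^j$ equal their
reference values.
\end{lemma}

\begin{proof}
For the combinatorial Laplacian, the first moment shows that the mean
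degree is $d$. For the normalized Laplacian $\mathcal L$, we have
$((I-\mathcal L)^2)_{vv}\ge1/d$, with equality only if $v$ is not
isolated and all its neighbors have degree $d$. In both cases $G$ is
$d$-regular, so its adjacency spectral measure equals that of $G_t^*$.
This measure has no atom at $d$, so $G$ is infinite. Clique insertion
produces the line graph of the subdivision, so the measure is
supported in $[-2,d]$. Hence $A_G+2I\succeq0$.

Fix a ball of $G$. The concentric ball of radius larger by $40$ is a
generalized line graph, and is not itself a cocktail party graph. Each
of its cocktail party vertices therefore has a neighbor in the line
graph part, and that neighbor has larger degree. Vertices of the
smaller ball already have degree $d$, so none of them is a cocktail
party vertex. Thus every ball is a line graph. By Whitney's theorem,
the underlying graphs of large balls are nested, and $G$ is the line
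graph of a canonical infinite connected graph $R$.

The degrees $k_1,k_2$ at the ends of an edge of $R$ sum to $d+2$.
Neither is $1$, since $R$ is not a star. The density of vertices of
$R$ is therefore
\begin{equation}
\mathbb E\Bigl[\frac1{k_1}+\frac1{k_2}\Bigr]\le\frac12+\frac1d,
\label{eq:atom}
\end{equation}
with equality only if $\{k_1,k_2\}=\{2,d\}$ always. Let $B$ be the
unsigned vertex--edge incidence matrix of $R$. Then $A_G+2I=B^\top B$
and $Q=BB^\top$ have the same spectral measure away from zero. A
vector in the kernel of $Q$ has constant modulus, so this kernel is
trivial in $\ell^2$. The left side of \eqref{eq:atom} thus equals one
minus the adjacency atom at $-2$. Equality holds in \eqref{eq:atom}
for $G_t^*$, and hence for $G$. So $R$ is the subdivision of a
loopless $d$-regular multigraph $M$.

Let $B_M$ be the unsigned incidence matrix of $M$. The matrix
$(Q-dI)(Q-2I)$ is block diagonal with blocks $B_MB_M^\top=dI+A_M$ and
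$B_M^\top B_M$. For $j\ge1$ the trace of its $j$th power is
$2\Tr(dI+A_M)^j$, and this is determined by the spectral measure of
$Q$. Finally, the vertices of $M$ have density $1/d$.
\end{proof}

\subsection{Beads and junctions}

\begin{lemma}[Multiplicity certificate]
\label{lem:mult}
The multigraph $M$ consists of beads and junctions whose ports are
paired by single edges. Their densities $\beta$ and $\gamma$ equal the
reference values.
\end{lemma}

\begin{proof}
At a vertex with edge multiplicities $m_1\ge\dots\ge m_r\ge1$, put
\begin{equation*}
s=\sum_im_i^2,\quad u=\sum_{i<j}m_im_j,\quad
e=\sum_{i<j}m_i^2m_j^2 .
\end{equation*}
Write $\langle\cdot\rangle$ for density weighted by a vertex
statistic. Counting closed walks gives $\Tr A_M^2=\langle s\rangle$
and $\Tr A_M^4\ge\langle s^2+2e\rangle$. The omitted walks visit four
distinct vertices, so equality holds for the reference graph. Define
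\begin{align*}
\Delta&=(d-1)^2+1-s=2(u-d+1),\\
\Phi&=\Delta(\Delta-3d+8)+2e-2(d-1)^2 .
\end{align*}
The function $\Phi$ differs from $s^2+2e$ by an affine function of
$s$, and it vanishes on the patterns $(d-1,1)$ and $(d-2,1,1)$. By
Lemma~\ref{lem:clique}, $\langle\Phi\rangle\le0$. We check that $\Phi$
is positive on all other patterns.

If $r\le2$, then $e=u^2$ and $\Phi=2(u-d+1)(3u-4d+9)$. The other
patterns have either $u=0$, or $d\ge4$ and $u\ge2d-4$. In both cases
$\Phi>0$.

If $r=3$, then $e\ge2(d-2)^2+1$. For $m_3=1$ this follows from
$e=(m_1m_2-1)^2+(d-1)^2-1$ and $m_1m_2\ge d-2$. For $m_3\ge2$ it
follows from $m_1m_2\ge m_1m_3\ge d-2$. Moreover $\Delta\ge2d-4$, with
equality only for $(d-2,1,1)$. The function $\Delta(\Delta-3d+8)$ is
strictly increasing in this range, so $\Phi>0$ on the other patterns.

If $r\ge4$, then $d\ge4$, $e\ge u\ge3d-6$ and $\Delta\ge4d-10$. Hence
$\Phi\ge2(d-1)(d-3)>0$.

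Only the two stated patterns occur, and pairing vertices along
multiple edges yields the beads and junctions. The patterns have
different values of $s$, so $\Tr A_M^2$ determines their densities.
\end{proof}

\subsection{A trace formula}

No infinite string of beads ends at a junction, since each bead could
send unit mass to that junction and violate mass transport. The
\emph{skeleton} of $M$ is the multigraph of junctions and chains. An
\emph{orbit} is a closed walk in the skeleton, up to cyclic shift. It
has a \emph{reflection} wherever it leaves a junction through the port
by which it entered. A \emph{bounce} traverses one chain forward and
back.

Put $b=d-1$ and $c=d-2$, and define formal power series in $z$ by
\begin{equation*}
w=z^2(1+bw)(b+w),\qquad a=z(1+bw).
\end{equation*}
Then
\begin{equation}
\frac1z=\frac{a(b+w)}{w},\qquad a^2=\frac{w(1+bw)}{b+w}.
\label{eq:aw}
\end{equation}
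The \emph{weight} of an orbit has a factor $w$ for each traversal of a
bead and a factor from Table~\ref{tab:amp} for each visit to a
junction. The \emph{order} of a series is its order of vanishing in
$z$. The series $\tau,\tau',w,\rho$ have orders $1,2,2,3$, and only
$\rho$ has a negative leading coefficient. The series $\tau,\rho$ are
odd and $\tau',w$ are even. Every even series is a series in $w$.

\begin{table}[t]
\caption{Junction factors: $\rho$ for a reflection, $\tau$ for another
port of the same vertex, and $\tau'$ for a port of the other vertex.}
\label{tab:amp}
\centering
\begin{tabular}{lcc}
\toprule
 & $d=3$ & $d\ge4$\\
\midrule
$q$ & $1+2w$ & $b+3cw-w^2$\\
$\rho$ & $-aw/q$ & $-2caw/q$\\
$\tau$ & $a(1+w)/q$ & $a(b-w)(1+w)/q$\\
$\tau'$ & none & $cw(1+w)/q$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Orbit sum]
\label{lem:trace}
Let $\Psi$ be the density of orbits counted with their weights, where
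a $j$-fold repetition of a primitive orbit is divided by $j$. Then
$\Psi=\Psi^*$.
\end{lemma}

\begin{proof}
Write $A_M=A_0+BJB^\top$. Here $A_0$ contains the edges inside beads
and junctions, $B$ is the vertex--port incidence matrix, and $J$ is
the involution that pairs the ports. Put
\begin{align*}
Z&=zB^\top(I-zA_0)^{-1}B,\\
U&=-aI+(1-a^2)Z(I-aZ)^{-1}.
\end{align*}
Since $(I+aU)Z=U+aI$ and $J^2=I$,
\begin{equation*}
(I+aU)(I-ZJ)=(I-UJ)(I-aJ).
\end{equation*}
On series with constant term $I$, the functional $\Tr\log$ turns
products into sums, as one sees by differentiating in $z$. Together
with cyclicity, this gives
\begin{equation*}
\Tr\log(I-zA_M)=\Tr\log(I-zA_0)+\Tr\log(I-ZJ).
\end{equation*}
The values of $\Tr\log$ on $I-zA_0$, $I+aU$ and $I-aJ$ depend only on
$\beta$ and $\gamma$. By Lemmas~\ref{lem:clique} and~\ref{lem:mult},
the series $-\Tr\log(I-UJ)=\sum_{j\ge1}\Tr(UJ)^j/j$ therefore equals
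its reference value.

It remains to identify this series with $\Psi$. On each bead or
junction,
\begin{equation*}
U=-aI+(1-a^2)B^\top(yI-A_0)^{-1}B,
\end{equation*}
where $y=1/z-ja$ and $j$ is the number of ports per vertex. We
evaluate the blocks using \eqref{eq:aw}. For a bead, $y=ab/w$ and
$(1-a^2)/(y^2-b^2)=w/b$, so the diagonal entries are $0$ and the
off-diagonal entries are $w$. For a junction with $d=3$, we have
$y=2a(1-w)/w$ and $(1-a^2)/y=\tau$. For $d\ge4$, we have $y=a(b-w)/w$
and $(1-a^2)/(y^2-c^2)=w(1+w)/q$. These give Table~\ref{tab:amp}, with
$\rho=\tau-a$. Beads do not reflect, and there is no cycle consisting
only of beads because $M$ is infinite. The closed walks of $UJ$ are
thus exactly the orbits.
\end{proof}

\subsection{Chain lengths}

Let $n_\ell$ be the density of chains of length $\ell$. Loops and
parallel chains could imitate bounces in $\Psi$, so these densities
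cannot be read off directly. We compare a spectral quantity with the
lower bound forced by the total number of beads, and show that the
excess is a sum of nonnegative terms.

\begin{lemma}[Length certificate]
\label{lem:length}
The skeleton is a simple $k$-regular graph, every bead lies on a
chain, and $n_\ell=n^*_\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
First, an orbit of least order has an even number of reflections. An
orbit with at least three has larger order than the bounce on its
shortest chain. If it has exactly one, cancel mutually reverse steps
outward from the reflection. A nonempty orbit remains, since otherwise
there would be a second reflection. It has lost a factor of order $3$
and gained one of order at most $2$, so its order is smaller. Hence
the orbits of least order have positive leading coefficients and
cannot cancel. The series $\Psi^*$ has order $4\ell_1+6$, and a bounce
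has order $4\ell+6$. So every chain has length at least $\ell_1$.

For a series $f$, let $\Lambda(f)$ be the coefficient of $w^{2\ell_h}$
in
\begin{equation*}
\frac{1+bw}{(1-w)^2}\cdot\frac{f_{\mathrm{even}}}{\rho^2}.
\end{equation*}
An orbit with at least three steps has order at least $6\ell_1+3$, and
contributes nothing to $\Lambda(\Psi)$ by \eqref{eq:window}. A bounce
contributes $\max(g(\ell),0)$, where $g(\ell)=2d(\ell_h-\ell)+1$.

Call the remaining orbits \emph{short}. They have one or two steps and
no reflection. Those of even weight have junction factor $\tau^2$,
$\tau'^2$ or $\tau'$. For $d=3$ we have $\tau^2/\rho^2=(1+w)^2/w^2$,
and for $d\ge4$,
\begin{align*}
\frac{\tau^2}{\rho^2}&=\frac{(b-w)^2(1+w)^2}{4c^2w^2},\\
\frac{\tau'^2}{\rho^2}&=\frac{(1+w)^2(b+w)}{4w(1+bw)},\\
\frac{\tau'}{\rho^2}&=\frac{(1+w)(b+w)q}{4cw^2(1+bw)}.
\end{align*}
The series $(b-w)/(1-w)$ and $q/(1-w)$ have positive coefficients.
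After multiplication by $(1+bw)/(1-w)^2$, each ratio therefore has
nonnegative coefficients, which are positive at all exponents
$j\ge0$. So the total contribution $\Lambda_0$ of short orbits is
nonnegative. It is positive if some even short orbit traverses at most
$2\ell_h$ beads.

We have $\sum n_\ell=k\gamma/2$ and $\sum\ell n_\ell\le\beta$. The
reference graph attains the latter bound, has no short orbit, and has
$g>0$ on all its chains. Subtracting $\Lambda(\Psi^*)$ from
$\Lambda(\Psi)$ gives
\begin{equation*}
0=\sum_{\ell>\ell_h}n_\ell|g(\ell)|
+2d\Bigl(\beta-\sum_\ell\ell n_\ell\Bigr)+\Lambda_0 .
\end{equation*}
All three terms vanish. Thus no chain is longer than $\ell_h$, every
bead lies on a chain, and there is no even short orbit. An odd short
orbit would have a positive leading coefficient and order at most
$4\ell_h+3<6\ell_1$. The odd part of $\Psi^*$ has no term of such low
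order, so there is none, and the skeleton is simple. Finally,
$\Psi/\rho^2$ agrees with $\sum n_\ell w^{2\ell}$ through order
$4\ell_h$, which gives $n_\ell=n^*_\ell$.
\end{proof}

\subsection{Relations}

Every chain now has a color, and each color has density $1/N$.

\begin{proposition}[The spectrum certifies the encoding]
\label{prop:hear}
The graph $G$ is almost surely isomorphic to $G(\sigma)$ for some
action $\sigma$ of $\Gamma$. Moreover, $\mu_0\ne\mu_1$.
\end{proposition}

\begin{proof}
Group the orbits by their multisets of colors, so that
$\Psi=\sum_\alpha P_\alpha w^{\ell(\alpha)}$. Here $P_\alpha$ is a
homogeneous polynomial of degree $|\alpha|$ in the junction factors.
We claim that
\begin{equation}
P_\alpha=P^*_\alpha\quad\text{as series, whenever }|\alpha|\le h.
\label{eq:P}
\end{equation}
By Table~\ref{tab:amp} and \eqref{eq:aw}, multiplying
$P_\alpha-P^*_\alpha$ by the invertible series
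$q^{|\alpha|}(b+w)^{\lfloor|\alpha|/2\rfloor}$ gives $f_0(w)+af_1(w)$,
where $f_0,f_1$ are polynomials of degree at most $3h$. The two terms
have opposite parity, so a nonzero difference has order at most
$6h+1$. Consider a counterexample with $\ell(\alpha)$ least. All other
terms of $\Psi-\Psi^*$ are divisible by $w^{\ell(\alpha)+3h+1}$ and
cannot cancel it. This contradicts Lemma~\ref{lem:trace} and proves
\eqref{eq:P}.

An orbit with four steps in a simple graph is supported on one edge,
on two adjacent edges, or on a four-cycle. In each case its leading
coefficient is positive. Apply \eqref{eq:P} to $\{i,i,j,j\}$, where
$i,j$ are disjoint edges of $Y$. The reference value is zero, so
colors $i$ and $j$ never meet at a junction. For $\{i,i,i,i\}$, the
repeated bounces already account for the reference value, so no color
occurs twice at a junction. The $k$ colors at a junction are thus
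distinct and pairwise adjacent in $Y$. Since $Y$ is triangle-free,
they are the edges at one vertex, which we call the \emph{type} of the
junction.

Let $C$ be a cycle of $Y$, and consider an orbit whose colors are the
edges of $C$, each used once. At a junction of type $y$ it uses the
two edges of $C$ at $y$. Consecutive junctions have different types,
since otherwise a color would repeat. The orbit is therefore a closed
lift of $C$. Distinct closed lifts, ignoring direction, share no
chain. The monomials $\tau^{|C|-j}\tau'^j$ have distinct orders, so
\eqref{eq:P} shows that closed lifts of $C$ have their reference
density. For a cycle reading $\zeta$ this density is $t/N$. Hence
$\mu_t$ determines $t$, and $\mu_0\ne\mu_1$.

If the word of $C$ is trivial in $\Gamma$, the density is $1/N$, so
every chain with a color in $C$ lies on a closed lift of $C$. Every
color occurs on such a cycle. The type map is therefore a covering of
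$Y$, in which all lifts of these cycles are closed. The cycles of
$Y_0$ show that the preimage of $Y_0$ is a disjoint union of copies of
$Y_0$. Each labeled edge permutes the set $\Omega$ of copies. The
cycles reading $ss^{-1}$ show that this permutation depends only on
the label, and the relator cycles show that we obtain an action
$\sigma$ of $\Gamma$.

For $d\ge4$ it remains to check how the chains are divided within
junctions. Let $i,j$ be adjacent edges of $Y$. A four-cycle in a cover
of $Y$ has four distinct colors, so
$P_{\{i,i,j,j\}}=\rho^2(x\tau^2+x'\tau'^2)$. Here $x$ and $x'$ are the
densities of junctions where the two colors use the same vertex and
different vertices. By \eqref{eq:P}, whichever of these vanishes in
the reference graph also vanishes in $G$. Thus $G\cong G(\sigma)$.
\end{proof}

\subsection{Rigidity}
\label{sec:rigid}

Let $\Omega_n$ be the set on which $\sigma_n$ acts. Call a sequence of
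actions $\sigma'_n$ of $F$ on $\Omega_n$ an \emph{approximate action}
of $\Gamma$ if every relator fixes all but an $o(1)$ fraction of the
points. All limits below may be taken along a subsequence.

\begin{corollary}[Finite form]
\label{cor:finite}
If $G'_n\in\cG_n$ and $W_1(\mu_{G'_n},\Sigma)\to0$, then there is an
approximate action $\sigma'_n$ with $\dist(G'_n,G(\sigma'_n))\to0$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:hear} applies to every subsequential local limit
of $G'_n$. For each fixed radius, all but $o(n)$ vertices therefore
have a ball that occurs in the encoding of an action of $\Gamma$. Take
the radius large enough to recognize cells and to follow every
relator. The local rule of Lemma~\ref{lem:decode} partitions all but
$o(n)$ vertices into at most $n/N=|\Omega_n|$ cells. It also defines,
for each generator, an injection on all but $o(n)$ cells, and the
relators hold at all but $o(n)$ cells. Identify the cells with a
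subset of $\Omega_n$ and extend the injections to permutations. The
encoding of these permutations differs from $G'_n$ in $o(n)$ edges.
\end{proof}

The next lemma is in the spirit of \cite{BL,KT}. We give a direct
proof.

\begin{lemma}[Nearby approximate actions]
\label{lem:T}
If $\sigma'_n$ is an approximate action with
$\dist(\sigma_n,\sigma'_n)\le\kappa^2/400$, then
$\dist(\sigma_n,\sigma'_n)\to0$.
\end{lemma}

\begin{proof}
Relabel $\sigma'_n$ so that the distance is attained, and drop the
index $n$. Give matrices on $\Omega$ the norm
$\|T\|^2=|\Omega|^{-1}\sum_{x,y}|T(x,y)|^2$. The group $F$ acts
unitarily on them by $(gT)(x,y)=T(x\sigma(g),y\sigma'(g))$. Each $gI$
is a permutation matrix, and $\|sI-I\|^2\le\kappa^2/200$ for $s\in S$.

It suffices to treat a subsequence on which $\langle gI,I\rangle$
converges for every $g\in F$. The limit is a positive definite
function equal to $1$ on the kernel of $F\to\Gamma$. It therefore has
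the form $\langle g\xi,\xi\rangle$ for a vector $\xi$ in a unitary
representation of $\Gamma$. By \eqref{eq:T}, $\|P\xi-\xi\|<0.1$. Fix
$\eta>0$ and approximate $P\xi$ closely by a finite convex combination
of the vectors $g\xi$. For large $n$, the same combination of the
matrices $gI$ is a doubly stochastic matrix $T$ with
\begin{equation*}
\|T-I\|\le0.1,\qquad \|sT-T\|\le\eta\quad(s\in S).
\end{equation*}

Put $f(x)=\max_yT(x,y)$. Its mean is at least
$\langle T,I\rangle\ge0.9$, and
\begin{equation*}
|f(x\sigma(s))-f(x)|^2\le\sum_y|(sT-T)(x,y)|^2 .
\end{equation*}
Since $\sigma$ is a transitive action of $\Gamma$, \eqref{eq:T} bounds
the variance of $f$ by $\eta^2/\kappa^2$. So all but a fraction
$100\eta^2/\kappa^2$ of the points $x$ have a point $\pi(x)$ with
$T(x,\pi(x))>0.8$. The map $\pi$ is well defined and injective because
$T$ is doubly stochastic.

Suppose $\pi$ is defined at $x$ and $x\sigma(s)$, but
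$\pi(x\sigma(s))\ne\pi(x)\sigma'(s)$. Then $(sT)(x,\pi(x))<0.2$, so
this happens for at most a fraction $\eta^2/0.36$ of the points.
Extending $\pi$ to a permutation gives
$\dist(\sigma,\sigma')\le(200/\kappa^2+3)\eta^2$, and $\eta$ was
arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Take $G_n$, $\mu_0$ and $\mu_1$ from Section~\ref{sec:setup}. The two
measures differ by Proposition~\ref{prop:hear}. Put
$\eps_0=\kappa^2/(800C)$, with $C$ from Lemma~\ref{lem:decode}. Given
$G'_n$ as in the statement, let $\sigma'_n$ be the approximate action
of Corollary~\ref{cor:finite}. For large $n$ we have
$\dist(G(\sigma'_n),G_n)\le2\eps_0$, so
$\dist(\sigma_n,\sigma'_n)\le\kappa^2/400$ by Lemma~\ref{lem:decode}.
By Lemma~\ref{lem:T} this distance tends to zero. The upper bound in
Lemma~\ref{lem:decode} then gives $\dist(G'_n,G_n)\to0$.
\end{proof}

\section{Discussion and Conclusion}
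\label{sec:discussion}

Proposition~\ref{prop:criterion} shows that the spectral tester of
\cite{CKSV} succeeds on a robust spectral property whenever any tester
does. On graphs of large girth, their analysis detaches a small part
of the input without changing its local statistics and replaces that
part by a graph that pulls the spectrum towards the core. The graphs
$G_n$ do not permit the first step: by Theorem~\ref{thm:iso}, a small
edit that preserves the spectrum preserves essentially the whole
graph.

The fixed vertex set is essential. Suppose the target measure is held
fixed and $\eps n$ vertices may be added. Appending a graph from
Lemma~\ref{lem:resample} then divides the distance to the target by
$1+\eps$, up to an error $o(1)$, so no trap survives. This parallels
the difference between stability and flexible stability of group
actions \cite{BL}.

\paragraph{Limitations}
The proof uses compactness. It shows that the number of queries is
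unbounded but gives no growth rate, and $\delta_0$ is not explicit.
The graphs $G_n$ contain triangles, so we do not decide whether a
fixed lower bound on the girth restores testability. The traps are
specially constructed, and we make no claim that they occur for
typical targets.

\paragraph{Conclusion}
Robust spectral properties are testable exactly when they have no
trap, and traps exist for every degree bound $d\ge3$ and every
sufficiently small radius. The girth hypothesis in the testing theorem
of Cohen-Steiner, Kong, Sohler and Valiant therefore cannot be
removed, even when the core is a single spectrum.

\end{document}
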